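# Cuts over Time from Shortest Paths: A Short Proof of the $O(\sqrt n)$-Approximation for Minimum-Budget Firefighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MinBudget version of the Firefighter problem, an infection spreads from a source, and a given set of nodes must be protected using as few vaccinations per time-step as possible. For non-spreading vaccinations on an arbitrary $n$-node graph, directed or undirected, Anshelevich, Chakrabarty, Hate and Swamy obtained a $2\sqrt n$-approximation by rounding a linear program. We give a short, elementary proof of this theorem, with the better ratio $\sqrt{2n}$. The algorithm repeatedly removes a shortest path from the source to the protected set and sends one vaccinator along each removed path. Neither the algorithm nor its analysis uses linear programming, flows or minimum cuts. We also prove their $H_\ell$-approximation for directed graphs with $\ell$ layers by counting, without LP duality.

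## 1 Introduction

When vaccine arrives at a fixed rate during an outbreak, separating the source from the people to be protected is not enough. Each node of the separator must also be treated before the infection gets there. A large, distant separator may therefore be cheaper than a small, nearby one. Anshelevich, Chakrabarty, Hate and Swamy [2] call such scheduled separators *cuts over time*, and show how to approximate the best one in any graph. This paper gives a simpler proof of that result.

**Model and the Firefighter problem.** An infection starts at a node $s$ of an $n$-node graph. In each time-step we vaccinate up to $B$ nodes, and the infection then advances along one edge in every unprotected direction. Vaccinations are *non-spreading*: they protect only the nodes that receive them. MinBudget asks for the least budget $B^*$ that keeps the infection out of a given set $T$.

Our strategy picks paths from $s$ to $T$ that share only $s$, and vaccinates the $i$th node of each path at time $i$. The choice of paths matters.

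*Example 1.* Take the edges $(s,a),(a,b),(s,b),(b,c)$ and $T=\{c\}$. The path $(s,a,b,c)$ meets every route to $T$ at a node other than $s$. Yet vaccinating $a,b,c$ at times $1,2,3$ fails, because the infection takes the shortcut $(s,b)$. Following the shortest path $(s,b,c)$ succeeds. We show that choosing shortest paths first always prevents the infection from overtaking us.

**Our Results.** Of the results in [2], we take as the main theorem the one about cuts over time in general graphs: non-spreading MinBudget has a $2\sqrt n$-approximation [2, Theorem 6]. Our Theorem 1 finds a strategy with budget at most $\sqrt{2nB^*}\le\sqrt{2n}\,B^*$, using only breadth-first search.

The proof in [2] has four stages:

1. Solve an exponential-size LP through a separation oracle.
2. Round its solution at the threshold $1/\sqrt n$.
3. Reschedule the selected nodes to respect the budget.
4. Add a separate small cut for the long paths that remain.

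We need none of these stages, and we do not distinguish short paths from long ones. A single family of paths serves both as the strategy and as the lower bound on $B^*$.

As a supplement, Theorem 2 reproves the approximation guarantee of [2, Theorem 7] for layered graphs, where $H_\ell=1+1/2+\dots+1/\ell$. We do not revisit the results of [2] on spreading vaccinations, MaxSave, hardness or integrality-gap lower bounds.

| Graphs | Ratio and method in [2] | Ratio and method here |
|---|---|---|
| General | $2\sqrt n$: LP rounding and a cut | $\sqrt{2n}$: shortest paths |
| Directed, $\ell$ layers | $H_\ell$: minimum cut, LP duality, matrix rounding | $H_\ell$: minimum cuts, counting |

**Table 1.** Approximations for MinBudget with non-spreading vaccinations.

**Related Work.** The Firefighter problem is due to Hartnell [7]. The closest work to ours is [2] and its journal version [3]; our theorem numbers and comparisons refer to [2]. We know of no earlier LP-free proof of the $O(\sqrt n)$ bound. Chalermsook and Chuzhoy [6] independently obtained a logarithmic ratio on layered graphs, and an $O(\log^* n)$ ratio on trees. For trees, Adjiashvili, Baggio and Zenklusen [1] later reached ratio $12$, and Blauth, Nöbel and Zenklusen [5] reached ratio $2$.

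Several of our ingredients are known. Lemma 1 is the path condition behind the LP of [2]; we prove it from scratch. Taking shortest paths first is a standard way to obtain square-root ratios for disjoint-path problems (Kleinberg [8], Kolliopoulos and Stein [9]). Deleting short paths is also a standard approach to length-bounded cuts (see Baier et al. [4]). What we add is that the greedy paths, traversed at unit speed, already form a cut over time. In Theorem 2, the weights $1/i$ come from [2], scheduling by layer counts appears in [6], and guessing one node of the optimum is a routine device.

## 2 Formal description of our model

Let $G=(V,E)$ be a directed graph with $n$ nodes and a source $s$. An undirected edge is treated as two opposite arcs. At time $0$ the source is *infected* and all other nodes are *vulnerable*.

**Definition 1.** *A strategy is a set $\Psi\subseteq(V\setminus\{s\})\times\{1,\dots,n\}$. Its budget is $\max_\tau|\{v:(v,\tau)\in\Psi\}|$. Each step $\tau=1,2,\dots$ has two phases:*

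*i. every vulnerable $v$ with $(v,\tau)\in\Psi$ becomes vaccinated;*

*ii. every vulnerable node with an in-neighbor infected before step $\tau$ becomes infected.*

*Vaccination and infection are permanent.*

A pair $(v,\tau)$ has no effect if $v$ is no longer vulnerable at step $\tau$. Dropping such pairs gives a valid strategy in the sense of [2], with the same outcome and no larger budget.

**Objective.** A strategy *saves* $T$ if no node of $T$ is ever infected.

MinBudget$(G,s,T)$
*Instance:* A graph $G$, a source $s$, and a set $T\subseteq V\setminus\{s\}$.
*Objective:* Find a strategy of least budget that saves $T$.

We write $B^*$ for the optimal budget. The formulation in [2] with one sink $t$ that cannot be vaccinated is included: delete $t$ and let $T$ be its set of in-neighbors.

## 3 Non-Spreading Vaccination Model

We first restate the goal in terms of paths, and then give the algorithms. Complete proofs are in Appendix B.

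### 3.1 General Properties

A *threat* is a simple path $(s,v_1,\dots,v_k)$ with $v_k\in T$. Its *length* is $k$, and $v_i$ has *position* $i$ on it. A strategy $\Psi$ *blocks* this threat if $(v_i,\tau)\in\Psi$ for some $\tau\le i\le k$.

**Lemma 1.** *A strategy saves $T$ if and only if it blocks every threat.*

### 3.2 Approximation for MinBudget

The algorithm *ShortestFirst* is as follows.

1. While the current graph contains a threat, choose a shortest one and delete all its nodes except $s$. Call the chosen paths $P_1,\dots,P_m$, in order.
2. In the original graph, vaccinate the node in position $i$ of $P_j$ at time $i$, for all $i\ge1$ and all $j$.

This takes $m+1\le n$ breadth-first searches, and the resulting strategy has budget $m$.

**Theorem 1.** *In the non-spreading model, on every directed or undirected graph with $n$ nodes, ShortestFirst saves $T$ with budget $m\le\sqrt{2nB^*}$. In particular, it is a $\sqrt{2n}$-approximation for MinBudget.*

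*(Proof Sketch)* A threat cannot overtake the first chosen path that it meets, since that path was shortest. Blocking the first $j$ chosen paths takes $j$ vaccinations, so $P_j$ has length at least $j/B^*$. The lengths sum to less than $n$, which bounds $m$.

A directed graph has *$\ell$ layers* if its nodes are partitioned into $L_0=\{s\},L_1,\dots,L_\ell$ and each arc goes from some $L_{i-1}$ to $L_i$.

**Theorem 2.** *In the non-spreading model, MinBudget on directed graphs with $\ell$ layers has an $H_\ell$-approximation that uses at most $n-1$ minimum-cut computations.*

*(Proof Sketch)* Give the nodes of $L_i$ weight $1/i$. An optimal strategy contains a cut of weight at most $H_\ell B^*$, and any cut can be scheduled with budget at most its weight, rounded up. Guessing one node removes the rounding loss.

### 3.3 Vaccination on Trees

Directing a tree away from $s$ preserves its threats and makes it layered. Theorem 2 therefore recovers the $O(\log h)$ bound of [2] for trees. A constant ratio is available through the more involved methods of [1, 5].

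**Corollary 1.** *Non-spreading MinBudget has an $H_h$-approximation on trees of height $h$ rooted at $s$.*

## A Open Problems

Theorem 1 gives ratio $\sqrt{2n/B^*}$ when $B^*\ge1$, so the guarantee is weakest for small budgets. When $B^*=1$, can a saving strategy with budget $o(\sqrt n)$ be found in polynomial time on every directed graph? Appendix C shows that ShortestFirst does not achieve this.

## B Proofs from Section 3

### Proof of Lemma 1

Suppose that $(s,v_1,\dots,v_k)$ is an unblocked threat. Then $v_i$ is not vaccinated during steps $1,\dots,i$, so by induction on $i$ it is infected by step $i$. Hence $T$ is not saved.

Conversely, suppose that a node of $T$ becomes infected at step $k$. A node that becomes infected at step $i\ge1$ has an in-neighbor that became infected at step $i-1$, since otherwise it would have been infected sooner. Tracing back gives a threat $(s,v_1,\dots,v_k)$ in which $v_i$ becomes infected at step $i$. Each $v_i$ is vulnerable until then, so $\Psi$ contains no pair $(v_i,\tau)$ with $\tau\le i$. This threat is unblocked. ∎

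### Proof of Theorem 1

*The strategy saves $T$.* Let $Q$ be any threat in $G$. No threat survives the algorithm, so there is a first round $j$ that deletes a node $v$ of $Q$. Both $P_j$ and $Q$ are intact at the start of that round, and both contain $v$.

The position of $v$ on $P_j$ is at most its position on $Q$. Otherwise, following $Q$ up to $v$ and then continuing along $P_j$ would reach $T$ in fewer steps than $P_j$ does. The strategy schedules $v$ at its position on $P_j$, so it blocks $Q$. By Lemma 1, it saves $T$.

*The budget is small.* Let $k_j$ be the length of $P_j$. Deleting nodes creates no new threats, so $k_1\le\dots\le k_m$. By Lemma 1, an optimal strategy schedules a node of each of $P_1,\dots,P_j$ within the first $k_j$ steps. These $j$ nodes are distinct, because the paths share only $s$. Hence

$$j\le B^*k_j\qquad(j=1,\dots,m).\tag{1}$$

Disjointness also gives $\sum_j k_j\le n-1$. Summing (1), we obtain

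$$\frac{m(m+1)}2\le B^*(n-1).\tag{2}$$

Thus $m\le\sqrt{2nB^*}\le\sqrt{2n}\,B^*$, where the last step uses that $B^*$ is a nonnegative integer. ∎

### Proof of Theorem 2

If there is no threat, return the empty strategy. Otherwise $B^*\ge1$. Call $C\subseteq V\setminus\{s\}$ a *cut* if it meets every threat, and put

$$b(C)=\max_{1\le i\le\ell}\left\lceil\frac{|C\cap(L_1\cup\dots\cup L_i)|}{i}\right\rceil .$$

Scheduling a cut $C$ in order of layers, $b(C)$ nodes per step, handles all of $C\cap L_i$ by step $i$. A node of $L_i$ has position $i$ on every threat through it, so this strategy saves $T$ by Lemma 1.

Give each $v\in L_i$ weight $w(v)=1/i$. For every $u\ne s$, compute a cut $C_u$ minimizing $w(C_u\setminus\{u\})$. This is an ordinary minimum vertex cut between $s$ and a new sink joined from $T$, with the weight of $u$ set to zero. Schedule the cut $C_u$ for which $b(C_u)$ is least.

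For the analysis, fix an optimal strategy. Let $C^*$ consist of the nodes $v$ that it schedules at some time $\tau(v)$ no later than the index of their layer. Then $w(v)\le1/\tau(v)$ for $v\in C^*$, and $C^*$ is a nonempty cut by Lemma 1.

Choose $u\in C^*$ with $\tau(u)$ least. Among the other nodes of $C^*$, at most $B^*-1$ have time $1$, and at most $B^*$ have each of the times $2,\dots,\ell$. With $K=\lfloor H_\ell B^*\rfloor$, this gives

$$w(C_u\setminus\{u\})\le w(C^*\setminus\{u\})\le H_\ell B^*-1<K .$$

Every node of $L_1\cup\dots\cup L_i$ weighs at least $1/i$. So $C_u\setminus\{u\}$ has fewer than $iK$ nodes in these layers, and $C_u$ has at most $iK$. Therefore $b(C_u)\le K\le H_\ell B^*$. ∎

## C Other Results and Extensions

1. *The guarantee also holds against the LP.* The proof in [2] compares its budget with $\lceil\beta\rceil$, where $\beta$ is the least value for which there are numbers $x_v^\tau\ge0$ satisfying
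$$\sum_v x_v^\tau\le\beta\ \text{ for all }\tau,\qquad \sum_{i=1}^k\sum_{\tau=1}^i x_{v_i}^\tau\ge1\ \text{ for all threats }(s,v_1,\dots,v_k).$$
Add the constraints of $P_1,\dots,P_j$. Each variable occurs at most once, and only with $\tau\le k_j$. Thus (1) holds with $\beta$ in place of $B^*$, and $m\le\sqrt{2n\beta}\le\sqrt{2n}\,\lceil\beta\rceil$.

2. *The analysis of ShortestFirst is tight.* Let $G$ consist of paths of lengths $1,2,\dots,m$ that start at $s$ and are otherwise disjoint, and let $T$ be the set of their far ends. Vaccinating the end of the $j$th path at time $j$ shows that $B^*=1$. The algorithm uses budget $m$, and $n-1=m(m+1)/2$, so (2) holds with equality.
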